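# When the Disaster Reaches the Decision:

Claude

*Autonomous unpublished manuscript*

## A Square Law for Dependence Regret in Equal-Margin Networks with Transportation Recourse

**Abstract.** An operator who sizes capacity for a network usually knows each region's demand distribution but not how the regions move together. That gap raises the worst-case cost, but it need not change which design is best. An exact test for such a change is known for plans that never reassign demand. We treat transportation recourse, assuming divisible capacity, regular continuous marginals, and *equal margins*: every region has a reliable home post, and home service has the same value and capacity cost everywhere. We prove a square law. If dependence can move the optimal cost by a fraction $\pi$ of the safety-stock cost, then every design has worst-case regret at least of order $\pi^2$, and the design that ignores pooling has regret at most $\pi$. The constant does not depend on the size or shape of the network. Backup lanes may be random when demand is bounded. For deterministic lanes and coefficients of variation bounded below, one linear program brackets the minimax regret in the same way. Its value is zero exactly when some design is optimal under every coupling. Both ends of the bracket are attained, and under the Small Set Expansion Hypothesis it is NP-hard to tell them apart. For metric transshipment with bounded regular demand, the design that ignores pooling is within a network-independent factor of minimax regret.

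## 1 Introduction

Posts back each other up. A depot with idle vehicles lends them to a busy neighbor, and a warehouse with spare stock ships to a region that has run out. The value of this arrangement depends on whether one region's busy days are another's quiet days. Regional forecasts do not contain that information.

Sanabria (2026) separates two consequences of not knowing a joint law. The *premium* is the amount by which expected cost can rise. The *regret* is the loss against a design chosen with knowledge of the law. That paper shows that a premium can consist of costs that every design pays, and it proposes two screens before any robust model is solved: a dependence test from marginals, and the ratio of regret to premium. Its dependence test applies to stable territories, where demand is never reassigned. For the model with recourse, it leaves open whether marginals can tell that dependence matters to the decision.

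The difficulty is that regret is a difference of two costs. Recourse cost is supermodular in demand, so its worst coupling is comonotone. A difference of two recourse costs has no such order. The regret adversary must search over all couplings and all competing designs at once.

We answer the question for equal-margin networks with regular marginals. In this class, a substantial dependence premium always comes with substantial regret. Wherever a design pools capacity, some coupling changes the marginal value of that capacity, and a planner who knew that coupling would buy a different amount.

### 1.1 Contributions

The assumptions are stated in Section 2.

- **A square law.** Minimax regret lies between the range of optimal costs and a constant times its square, on the scale of total demand variability (Theorem 2). This gives a floor on the regret-to-premium ratio of every design (Corollary 3). Lanes must be deterministic or demand bounded.
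- **A dependence test with recourse.** For deterministic lanes and coefficients of variation bounded below, one linear program bounds minimax regret from both sides (Theorem 5).
- **A limit on better tests.** The quadratic gap is attained. Under the Small Set Expansion Hypothesis and P ≠ NP, no polynomial-time test narrows it by more than a constant factor (Theorem 6).
- **A design for metric networks.** With one post per region, symmetric metric shipping costs, and bounded regular demand, the regional newsvendor quantities are within a constant factor of minimax regret. The metric may be random and arbitrarily coupled with demand (Theorem 7).

### 1.2 Related literature

*Pooling under dependence.* Eppen (1979) and Corbett and Rajaram (2006) describe how correlation erodes the benefit of pooling. Our model includes the equal-margin cases of transshipment (Robinson, 1990) and flexible production (Jordan and Graves, 1995), and is a newsvendor network in the sense of Van Mieghem and Rudi (2002).

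*Worst-case cost.* The comonotone worst case for supermodular costs is classical (Tchen, 1980). Agrawal et al. (2012) study the price of assuming independence. Govindarajan et al. (2021) and Foussoul and Goyal (2024) treat multilocation inventory under moment information. These results concern total cost.

*Regret.* The closest work is Sanabria (2026), from which we take the recourse model and both questions. Perakis and Roels (2008) study the single newsvendor, and Fiechtner and Blanchet (2025) study Wasserstein ambiguity. We know of no earlier lower bound on dependence regret in terms of the premium that is uniform over networks. Separate treatment of items under unknown dependence is optimal in certain pricing problems (Carroll, 2017; Koçyiğit et al., 2022), and Theorem 7 is an approximate counterpart for capacity.

*Borrowed tools.* We use the lattice argument of Topkis (1978), random halving as in Feige et al. (2011), and color coding (Alon et al., 1995). Theorem 7 adapts the reflection argument behind the midpoint rule for minimax regret (Kasperski and Zieliński, 2006; Conde, 2012). The hardness result starts from Manurangsi (2018).

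## 2 The Sizing Model under Unknown Dependence

### 2.1 The network

Let $I$ be a finite set of posts and $J$ a finite set of regions. A design is a capacity vector $y\in\mathbb R_+^I$. The travel state $T$ determines a unit cost $\ell_{ij}\ge0$ and a unit capacity consumption $a_{ij}>0$ on each lane. Unmet demand costs $1$ per unit and capacity costs $\beta\in(0,1)$ per unit. Write $|v|$ for the sum of a nonnegative vector. Total cost is $C(y;d,T)=\beta|y|+Q(y;d,T)$, where

$$
Q(y;d,T)=\min_{q,u\ge0}\Big\{\sum_{i,j}\ell_{ij}q_{ij}+|u|:\ \sum_iq_{ij}+u_j=d_j,\ \ \sum_ja_{ij}q_{ij}\le y_i\Big\}.
$$

**Assumption E (equal margins).** Each region $j$ has a home post $h(j)$ with $\ell_{h(j)j}=0$ and $a_{h(j)j}=1$ in every travel state. Every lane satisfies $a_{ij}+\ell_{ij}\ge1$.

Thus no lane saves more than a home lane, either per unit of demand or per unit of capacity. The network is otherwise arbitrary. A missing lane has $\ell_{ij}=1$, and a post may be home to several regions or to none. Assumption E holds throughout.

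### 2.2 The marginals

Write the nonnegative demand of region $j$ as
$$
D_j=\bar d_j+\sigma_jX_j,\qquad \mathbb P(X_j>0)=\beta .
$$
Here $\bar d_j$ is the region's own newsvendor quantity and $\sigma_j\ge0$ is a scale. Put $S=|\sigma|$ and assume $S>0$.

**Assumption R (regular marginals).** For some $\kappa\ge2$, each $X_j$ has $\mathbb E|X_j|\le\kappa$ and a density that is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-1,1]$.

The marginals may differ in shape, and their scales may differ by any factor. All log-concave marginals qualify, with $\kappa=14/\min(\beta,1-\beta)^2$ (Appendix A.1). We call demand *bounded* if, in addition, $|X_j|\le\kappa$ for all $j$.

The ambiguity set $\mathfrak C$ contains every joint law of $(X,T)$ that has the given marginals for the $X_j$ and whose travel law lies in a given nonempty family. That family may be a single law, or all laws with prescribed lane marginals.

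### 2.3 Two prices of dependence

Let $C^*(P)=\min_z\mathbb E_PC(z)$. Define
$$
\Omega(y)=\sup_{P\in\mathfrak C}\{\mathbb E_PC(y)-C^*(P)\},\qquad
\Omega^*=\inf_y\Omega(y),\qquad
\Gamma=\sup_{P\in\mathfrak C}C^*(P)-\inf_{P\in\mathfrak C}C^*(P).
$$
The *cost range* $\Gamma$ measures how far dependence can move the bill of a fully informed planner. The *minimax regret* $\Omega^*$ measures the loss from not being informed. For any reference law $\widehat P\in\mathfrak C$, the premium of a design is $\Pi(y)=\sup_P\mathbb E_PC(y)-\mathbb E_{\widehat P}C(y)$.

The *stand-alone design* $y^\circ$ places $\bar d_j$ units at $h(j)$ for every $j$. Let
$$
m_j=\mathbb E[D_j\mathbf 1\{X_j>0\}]=\beta\bar d_j+\mathbb E(D_j-\bar d_j)_+,\qquad M=\sum_jm_j .
$$

**Proposition 1 (The stand-alone benchmark).** *Under Assumption R, the design $y^\circ$ minimizes worst-case expected cost, with value $M=\sup_PC^*(P)$. Moreover,*
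$$
\Omega^*\le\Omega(y^\circ)\le\Gamma\le M-\beta\,\mathbb E|D|,\qquad
\frac S{2\kappa}\le M-\beta\,\mathbb E|D|\le\kappa S,
$$
*and $\Pi(y)\le\Gamma+\Omega(y)$ for every design.*

The quantity $M-\beta\,\mathbb E|D|$ is the safety-stock cost: what demand variability costs when each region stands alone. It equals $S$ up to a constant.

## 3 The Square Law

### 3.1 A floor on the regret-to-premium ratio

**Theorem 2 (Square law).** *Let Assumption R hold, and suppose that lanes are deterministic or demand is bounded. Then*
$$
\frac{\Gamma^2}{65^2\kappa^5\,S}\ \le\ \Omega^*\ \le\ \Omega(y^\circ)\ \le\ \Gamma .
$$

Along any sequence of networks with fixed $\kappa$, therefore, $\Omega^*/S\to0$ if and only if $\Gamma/S\to0$. Any single coupling gives a lower bound on $\Gamma$. In particular, a pooling benefit computed under independence already implies a lower bound on the regret of every design.

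**Corollary 3 (Ratio floor).** *Under the same hypotheses, every design with $\Pi(y)>0$ satisfies*
$$
\frac{\Omega(y)}{\Pi(y)}\ \ge\ \min\Big\{\frac12,\ \frac{\Pi(y)}{130^2\kappa^5S}\Big\}.
$$

Both results rest on the fact that a low-regret design can hardly pool at all. Fix $y$ and an admissible travel law. For $b,c\in\mathbb R_+^J$, put
$$
g(x)=\mathbb E_TQ(y;\bar d+x,T),\qquad W(b,c)=|b|+g(0)-g(b-c). \tag{1}
$$
The function $W$ measures how much of a surge $b$ the design absorbs when demand elsewhere falls by $c$. For $A\subseteq J$, let $\sigma_A$ equal $\sigma$ on $A$ and zero on the complement $\bar A$.

**Lemma 4 (Low regret excludes pooling).** *Under Assumption R, suppose $\Omega(y)\le r$ with $0<r<S/(2\kappa)$. Then for every admissible travel law and every $A\subseteq J$,*
$$
W(\sigma_A/2,\ \sigma_{\bar A}/2)\ \le\ 8\kappa^{3/2}\sqrt{rS}.
$$

The proof starts from a law under which all regions are busy together. It then pairs very busy days in $A$ with slightly quiet days in $\bar A$, and vice versa. If the design pools, the spare capacity on those slightly quiet days is now used. Additional capacity becomes worth more than its price, although no marginal has changed.

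### 3.2 What the law needs from the model

Each example below has $\beta=1/2$ and a single post.

**Example 3.1 (A fixed fleet).** If total capacity is prescribed, there is one design and no regret. The cost of serving two regions still depends on their coupling. The square law is thus a statement about sizing.

**Example 3.2 (Atoms).** Let two regions have demands that are fair coins on $\{0,1\}$. Under every coupling, $1$ is a median of total demand, so $y=1$ has zero regret. Its expected cost ranges over $[1/2,1]$.

**Example 3.3 (Unequal margins).** Let $D_1,D_2$ be uniform on $[0,2]$. Add eight units of deterministic demand whose shortage penalties are spread uniformly over $[0,1]$. Near $y=6$ the recourse cost is $(D_1+D_2+8-y)^2/16$. Hence $y=6$ is optimal under every coupling, while $\Gamma=1/12$. Finitely many penalty classes approximate this example arbitrarily well. The mechanism is the insensitivity of quadratic models, which also appears in Fiechtner and Blanchet (2025).

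## 4 The Dependence Test with Recourse

### 4.1 One linear program

The range $\Gamma$ is itself an optimization over couplings. For deterministic lanes it can be replaced by

$$
\Lambda=\max_{q,z\ge0}\Big\{\sum_{i,j}(1-\ell_{ij})q_{ij}-\beta|z|:\ \ \sum_iq_{ij}\le m_j,\ \ \sum_ja_{ij}q_{ij}\le z_i,\ \ a_{ij}q_{ij}\le\beta z_i\Big\}. \tag{2}
$$

Here $q_{ij}$ is the expected flow to region $j$ on that region's busy days. Those days have probability $\beta$, which gives the last constraint. A unit of capacity serving one region can at best break even. It earns a profit only by serving several regions whose busy days differ.

**Theorem 5 (Dependence test).** *Let Assumption R hold, let lanes be deterministic, and suppose $\bar d_j\le\kappa\sigma_j$ for all $j$. There is $c>0$, depending only on $\kappa$ and $\beta$, such that*
$$
c\,\frac{\Lambda^2}{S}\ \le\ \Omega^*\ \le\ \Omega(y^\circ)\ \le\ \Gamma\ \le\ \Lambda .
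$$
*In particular, some design is optimal under every compatible law if and only if $\Lambda=0$.*

The test uses one number from each marginal. A small value certifies the stand-alone design. A large value certifies that no design avoids regret.

### 4.2 The bracket cannot be narrowed

**Theorem 6 (Tightness and hardness).** *Fix a rational $0<\theta\le1/2000$. There is a family of networks with deterministic lanes, $\beta=1/2$, and all demands uniform on $[0,2]$ (so $\sigma_j=1$ and $\kappa=2$), on which $\theta S/12\le\Gamma\le\Lambda\le\theta S$ and each of the following cases occurs:*
$$
\text{(a) }\ \Omega^*\le2\theta^2S,\qquad\qquad\text{(b) }\ \Omega^*\ge\theta S/400 .
$$
*Under the Small Set Expansion Hypothesis (Raghavendra and Steurer, 2010), distinguishing (a) from (b) is NP-hard.*

The exponents in Theorems 2 and 5 are therefore exact, and this part is unconditional. The situation resembles Cheeger's inequality, where an efficiently computed number determines a hard quantity up to a square.

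## 5 A Regret-Robust Design for Metric Networks

Theorem 2 gives $\Omega(y^\circ)=O(\sqrt{\Omega^*S})$. Symmetric lanes give a multiplicative guarantee. A *metric transshipment network* has $I=J$, $h(j)=j$, $a_{ij}=1$, and lane costs that form a pseudometric in every travel state.

**Theorem 7 (Separate sizing is nearly regret-optimal).** *Consider a metric transshipment network. In place of Assumption R, suppose that each $X_j$ is integrable with no atom at zero, and that there are $\lambda>0$ and $K\ge1$ with*
$$
\mathbb P(-\lambda X_j\in E)\le K\,\mathbb P(X_j\in E)\qquad\text{for all }j\text{ and all Borel sets }E. \tag{3}
$$
*Then $\Omega(y^\circ)\le(1+K)\,\Omega^*$. The same holds when all designs and comparators must have the fixed fleet size $|\bar d|$.*

For uniform marginals of any widths, the factor is $1/\min(\beta,1-\beta)$. For bounded demand under Assumption R, it is at most $1+\kappa^3$. The design uses no information about the lanes or the travel law.

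## 6 A Two-Post Example

Two regions have demands uniform on $[0,2]$ and one post each. Let $\beta=1/2$, and let a unit sent across cost $1-\theta$, with $0<\theta\le1/2$. With $x=d-y$,
$$
Q=(1-\theta)\big[(x_1)_++(x_2)_+\big]+\theta\,(x_1+x_2)_+ .
$$
The stand-alone design is $(1,1)$. It is optimal under both the comonotone and the countermonotone coupling, and these two give $\Gamma=\theta/2$. A planner who checked only these extremes would conclude that dependence affects the bill alone.

Program (2) disagrees, since $\Lambda=3\theta/4$. To see the regret, couple the demands countermonotonically within $[1/2,2]$ and again within $[0,1/2]$. Total demand is then $5/2$ with probability $3/4$ and $1/2$ otherwise. Adding $s\le1/4$ at each post saves $\theta s/2-(1-\theta)s^2/2$. At $s=\theta/2$ this is at least $\theta^2/8$. By Theorem 7, every design has worst-case regret at least $\theta^2/16$.

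## 7 Concluding Remarks

1. **Treat a pooling benefit as exposure to dependence.** Under the hypotheses of Theorem 2, a network that can gain substantially from pooling has no design that is nearly optimal under every coupling.

2. **Do not test only the extreme couplings.** The laws that bound cost can agree on the design while an intermediate law overturns it. Under the hypotheses of Theorem 5, program (2) detects this.

3. **Keep the scope in view.** The constants in Theorems 2 and 5 are independent of the network, but they are large and have not been optimized. Random travel on home lanes, indivisible vehicles, and priority classes are not covered. Examples 3.1–3.3 show that the square law fails without restrictions of this kind.

## Appendix A: Proofs

Throughout, the random vector $x=D-\bar d$ has coordinates $\sigma_jX_j$.

### A.1 Recourse properties and Proposition 1

By linear programming duality, for $d\ge0$,
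$$
Q(y;d,T)=\max\{\pi^\top d-\mu^\top y:\ 0\le\pi\le\mathbf 1,\ \mu\ge0,\ \pi_j-a_{ij}\mu_i\le\ell_{ij}\}. \tag{4}
$$
The restriction $\pi\ge0$ loses nothing because $\ell\ge0$. We use (4) to define $Q$ for all $d\in\mathbb R^J$. For fixed $T$, it has four properties.

**(P1)** $Q$ is convex and nondecreasing in $d$, and $1$-Lipschitz in each coordinate. This is immediate from (4).

**(P2)** For $v\ge0$, the increment $Q(y;d+v)-Q(y;d)$ is nondecreasing in $d$.

Let $d'\ge d$, and let $(\pi,\mu)$ and $(\pi',\mu')$ be optimal at $d+v$ and $d'$. Their coordinatewise maximum and minimum are feasible. Use the maximum at $d'+v$ and the minimum at $d$. The two objectives sum to
$$
(\pi+\pi')^\top d+(\pi\vee\pi')^\top(v+d'-d)-(\mu+\mu')^\top y\ \ge\ Q(y;d+v)+Q(y;d').
$$

**(P3)** $Q(y;d)\ge(\mathbf 1^\top d-|y|)_+$.

Both $(\pi,\mu)=(0,0)$ and $(\mathbf 1,\mathbf 1)$ are feasible, the second by Assumption E.

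**(P4)** If $q\ge0$, $\sum_ja_{ij}q_{ij}\le z_i$ and $v_j=\sum_iq_{ij}$, then $Q(y+z;d)\le Q(y;d-v)+\sum_{i,j}\ell_{ij}q_{ij}$.

Every feasible pair satisfies $\mu^\top z\ge\sum a_{ij}\mu_iq_{ij}\ge\pi^\top v-\sum\ell_{ij}q_{ij}$.

The function $g$ in (1) inherits (P1)–(P3). By (P1), $W$ is nonnegative, nondecreasing in both arguments, and jointly concave, with $W(0,0)=0$. Hence
$$
W(\kappa\sigma_A,\kappa\sigma_{\bar A})\le2\kappa\,W(\sigma_A/2,\sigma_{\bar A}/2). \tag{5}
$$

*Proof of Proposition 1.* Applying (P4) to the home lanes gives $Q(y^\circ;D)\le|x_+|$. So $\mathbb E_PC(y^\circ)\le M$ for every $P$.

Call a law *aligned* if all $X_j$ have the same sign almost surely. The comonotone coupling is aligned. Under an aligned law, let $\chi$ indicate that the common sign is positive, so that $\mathbb E\chi=\beta$. By (P3), every design satisfies
$$
\mathbb EC(y)\ge\beta|y|+\mathbb E[\chi(|D|-|y|)]=M .
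$$
This proves the first assertion and $\Omega(y^\circ)\le\Gamma$.

Property (P3) also gives $C\ge\beta|D|$, so
$$
\Gamma\le M-\beta\,\mathbb E|D|=(1-\beta)\,\mathbb E|x_+|+\beta\,\mathbb E|x_-| .
$$
By Assumption R, both expectations lie in $[S/(2\kappa),\kappa S]$. Finally, $M-\Gamma\le\mathbb E_PC(y)\le M+\Omega(y)$ for all $P$, which bounds $\Pi(y)$. ∎

*Log-concave marginals.* Normalize the variance to one, let $f$ and $F$ be the density and distribution function, and put $\beta_0=\min(\beta,1-\beta)$. Then $f\le1$ (Lovász and Vempala, 2007) and $f\circ F^{-1}$ is concave (Bobkov, 1996). Also $\sup f\ge1/\sqrt{12}$, as for any density of variance one. Thus $f\ge\min(F,1-F)/\sqrt{12}$.

Take $\sigma_j=\beta_0/2$. Within $\sigma_j$ of $\bar d_j$ we have $\min(F,1-F)\ge\beta_0/2$, so $X_j$ has density at least $\beta_0^2/14$ on $[-1,1]$. Its density is at most $\beta_0/2$. Chebyshev's inequality gives $\mathbb E|X_j|\le2(1+\beta_0^{-1/2})/\beta_0\le14/\beta_0^2$.

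### A.2 Lemma 4

Every law in this proof makes $T$ independent of $X$, with the given travel law. The expected cost of $y$ is then $\beta|y|+\mathbb Eg(x)$. Put
$$
\Delta=|y|-|\bar d|,\qquad\varepsilon=\sqrt{2\kappa rS},\qquad w=W(\sigma_A/2,\sigma_{\bar A}/2).
$$

*Step 1: an aligned law.* Define $P_0$ as the sum of two measures. The first sets $X=u\mathbf 1$, where $u$ has density $1/\kappa$ on $[-1,1]$. The second couples the remaining parts of the marginals comonotonically. Each remaining part has total mass $1-2/\kappa$, of which $\beta-1/\kappa$ lies on the positive axis. Hence $P_0\in\mathfrak C$ is aligned, and $C^*(P_0)=M$.

*Step 2: the design nearly fits $\bar d$.* By (P3), the variable $g(x)-\chi(\mathbf 1^\top x-\Delta)$ is nonnegative. Its mean under $P_0$ is $\mathbb E_{P_0}C(y)-M\le r$.

Let $\varepsilon_-=g(0)$ and $\varepsilon_+=g(0)+\Delta$. Both are nonnegative by (P3). At $x=u\sigma$, property (P1) shows that the variable is at least $\varepsilon_--S|u|$ for $u<0$, and at least $\varepsilon_+-Su$ for $u>0$. Therefore
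$$
\frac1\kappa\int_0^1(\varepsilon_\pm-Su)_+\,du\le r .
$$
Since $r<S/(2\kappa)$, this forces $\varepsilon_\pm<S$. The integral then equals $\varepsilon_\pm^2/(2S)$, so $\varepsilon_\pm\le\varepsilon$.

*Step 3: extra capacity costs little under $P_0$.* For real $s$ put
$$
\psi(s)=\beta|y|+\beta sS+\mathbb E_{P_0}g(x-s\sigma).
$$
Since $g(x-s\sigma)\ge\chi(\mathbf 1^\top x-sS-\Delta)$, we have $\psi\ge M$ everywhere. Also $\psi(0)\le M+r$.

Fix $s>0$ and let $G(x)=g(x+s\sigma)-g(x)$. By (P1) and (P2), $G$ is nondecreasing with values in $[0,sS]$. Moreover,
$$
\psi(s)+\psi(-s)-2\psi(0)=\mathbb E_{P_0}[G(x)-G(x-s\sigma)].
$$
Each of the two parts of $P_0$ is comonotone with marginal densities at most $\kappa$. Parametrize a part as $x(v)$, where $v$ is cumulative mass. The density bound gives $x(v)-s\sigma\ge x(v-\kappa s)$ whenever $v>\kappa s$. The integral over that part therefore telescopes to at most $\kappa s\cdot sS$. Adding the two parts and using $\psi(0)-\psi(-s)\le r$, we obtain
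$$
\psi(s)-\psi(0)\le r+2\kappa s^2S. \tag{6}
$$

*Step 4: a new pairing.* For $u\in[0,1/2]$, the first part of $P_0$ contains the states $\sigma-u\sigma$ and $-u\sigma$, each with density $1/\kappa$. Replace them by $\sigma_A-u\sigma$ and $\sigma_{\bar A}-u\sigma$. Each $X_j$ still takes the two values $1-u$ and $-u$, so the resulting law $P_1$ lies in $\mathfrak C$. Define
$$
\Phi(u)=g(\sigma-u\sigma)+g(-u\sigma)-g(\sigma_A-u\sigma)-g(\sigma_{\bar A}-u\sigma).
$$
Then, for every $s\ge0$,
$$
\mathbb E_{P_1}g(x-s\sigma)=\mathbb E_{P_0}g(x-s\sigma)-\frac1\kappa\int_s^{s+1/2}\Phi(u)\,du. \tag{7}
$$
Each of the four values of $g$ has slope in $[-S,0]$ as a function of $u$, so $\Phi$ is $2S$-Lipschitz. By (P1), (P3) and the definition of $w$,
$$
\Phi(0)\le(g(0)+S)+g(0)-(S-2\Delta)=2\varepsilon_+\le2\varepsilon,
$$
$$
\Phi(\tfrac12)\ge\Big(\frac S2-\Delta\Big)-\Big(\frac{|\sigma_A|}2+g(0)-w\Big)-\Big(\frac{|\sigma_{\bar A}|}2+g(0)\Big)=w-\varepsilon_+-\varepsilon_-\ge w-2\varepsilon .
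$$

*Step 5: the comparator.* Add $s\sigma_j$ to $y$ at $h(j)$, for every $j$. By (P4), this design costs at most $\beta|y|+\beta sS+\mathbb E_{P_1}g(x-s\sigma)$ under $P_1$. Using (7) and then (6),
$$
r\ \ge\ \psi(0)-\psi(s)+\frac1\kappa\int_0^s\big[\Phi(\tfrac12+u)-\Phi(u)\big]du
\ \ge\ -r-2\kappa s^2S+\frac{s(w-4\varepsilon)-2s^2S}\kappa .
$$
Thus $w\le4\varepsilon+2\kappa r/s+(2\kappa^2+2)sS$. Take $s=\sqrt{r/(\kappa S)}$. As $\kappa\ge2$, the three terms are at most $3$, $2$ and $2.5$ times $\kappa^{3/2}\sqrt{rS}$. ∎

### A.3 Theorem 2 and Corollary 3

*Proof of Theorem 2.* By Proposition 1, it suffices to show that $\Gamma\le65\kappa^{5/2}\sqrt{rS}$ for every design $y$ and every $r>\Omega(y)$. If $r\ge S/(2\kappa)$, this follows from $\Gamma\le\kappa S$. Assume $r<S/(2\kappa)$.

Fix $P\in\mathfrak C$, and define $g$ and $W$ with the travel law of $P$. Let $W_T$ be the same function for a single travel state, so that $W=\mathbb EW_T$. In the notation of A.2,
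$$
M-\mathbb E_PC(y)=\mathbb E_PW_T(x_+,x_-)-(1-\beta)\varepsilon_--\beta\varepsilon_+\ \le\ \mathbb E_PW_T(x_+,x_-).
$$

By (P2), $W_T(b+b',c)+W_T(0,c)\le W_T(b,c)+W_T(b',c)$, and likewise in the second argument. Since $W_T\ge0$, it is subadditive in each argument.

Choose $A\subseteq J$ uniformly at random, and split both $x_+$ and $x_-$ across $A$ and $\bar A$. Subadditivity bounds $W_T(x_+,x_-)$ by four terms. The vectors $x_+$ and $x_-$ have disjoint supports, so the four terms have the same distribution. Hence
$$
W_T(x_+,x_-)\le4\,\mathbb E_AW_T\big((x_+)_A,(x_-)_{\bar A}\big).
$$
For each $A$, the $P$-expectation of the last $W_T$ is at most $W(\kappa\sigma_A,\kappa\sigma_{\bar A})$. For bounded demand this follows from monotonicity. For deterministic lanes it follows from Jensen's inequality and $\mathbb Ex_\pm\le\kappa\sigma$. By (5) and Lemma 4,
$$
M-C^*(P)\le r+M-\mathbb E_PC(y)\le r+64\kappa^{5/2}\sqrt{rS}.
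$$
Take the supremum over $P$ and use $r\le\sqrt{rS}$. ∎

*Proof of Corollary 3.* If $\Omega(y)<\Pi(y)/2$, Proposition 1 gives $\Gamma\ge\Pi(y)/2$. Apply Theorem 2. ∎

### A.4 Theorem 5

*Upper bound.* Fix $P$ and a design $z$, with optimal recourse flows $q(D)$. Set $\bar q_{ij}=\mathbb E[q_{ij}(D)\mathbf 1\{X_j>0\}]$. Then $(\bar q,z)$ is feasible in (2). Region $j$ contributes $D_j-\sum_i(1-\ell_{ij})q_{ij}\ge0$ to the recourse cost. Counting this contribution only when $X_j>0$ gives
$$
\mathbb E_PC(z)\ge\beta|z|+M-\sum_{i,j}(1-\ell_{ij})\bar q_{ij}\ge M-\Lambda .
$$
Hence $\Gamma\le\Lambda$.

*Lower bound.* Let $L=\lceil1/\beta\rceil$. Divide $[0,1)$ into consecutive *slots* of lengths $\lambda_1=\dots=\lambda_{L-1}=\beta$ and $\lambda_L=1-(L-1)\beta\in(0,\beta]$. We prove that, for every $y$ and every $r>\Omega(y)$,
$$
\Lambda\le36\,L^{L+1}\lambda_L^{-1}\kappa^{9/2}\sqrt{rS}. \tag{8}
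$$
The hypothesis gives $m_j\le2\kappa\sigma_j$, so $\Lambda\le2\kappa S$. This settles the case $r\ge S/(2\kappa)$. Assume $r<S/(2\kappa)$.

*Step 1: crews.* Let $(q,z)$ solve (2). For $z_i>0$, the vector $(a_{ij}q_{ij}/z_i)_j$ lies in the polytope $\{u:0\le u_j\le\beta,\ |u|\le1\}$. A vertex of this polytope has at most one coordinate strictly between $0$ and $\beta$, and if it has one then $|u|=1$. Every vertex therefore assigns distinct regions to some of the slots, with $u_j$ equal to the length of the slot given to $j$.

Write the vector as a convex combination of vertices, and split $z_i$ in the same proportions. Call each piece a *crew*. A crew of capacity $\zeta$ at post $i$ serves $\zeta/a_{ij}$ units of region $j$ during $j$'s slot. Averaged over slots, the crews reproduce $q$. Their contributions to the objective of (2), which we call profits, sum to $\Lambda$. Discard the crews with negative profit.

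*Step 2: colors.* Color the regions independently and uniformly with $1,\dots,L$. Keep a crew if each of its regions has the color of its slot. This has probability at least $L^{-L}$, so some coloring keeps total profit at least $L^{-L}\Lambda$. Fix that coloring, with classes $A_1,\dots,A_L$.

Let $z'$ be the capacity of the kept crews, and let $v^l$ be the demand they serve during slot $l$. The vector $v^l$ is supported on $A_l$ and satisfies $\lambda_lv^l_j\le m_j$. Hence $v^l\le\rho\,\sigma_{A_l}$, where $\rho=2\kappa/\lambda_L$.

*Step 3: a staggered law.* Draw $\xi$ uniformly from $[0,1)$. For $j\in A_l$, set $X_j$ to its quantile at level $(\xi-l\beta)\bmod1$. This defines a law in $\mathfrak C$.

At the point $\xi=(l-1)\beta+t$ of slot $l$, the regions of $A_l$ are at level $1-\beta+t$. The density bound gives $X_j\ge t/\kappa$ for these regions. Every other region has $x_j\ge-\bar d_j\ge-\kappa\sigma_j$. So, with $A=A_l$ and $\tau=t/\kappa$,
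$$
x\ge\tau\sigma_A-\kappa\sigma_{\bar A}. \tag{9}
$$

*Step 4: the comparator.* Fix $s>0$ and compare $y$ with $y+(s/\rho)z'$. For $v\ge0$ define $E(x,v)=|v|-g(x)+g(x-v)$. Applying (P4) in each slot gives
$$
r\ \ge\ \frac{s\Lambda}{\rho L^L}-\sum_{l=1}^L\int_{\text{slot }l}E\big(x,\tfrac s\rho v^l\big)\,d\xi. \tag{10}
$$
By (P1), $E$ is nondecreasing in $v$. By (P2), it is nonincreasing in $x$. In view of (9), the integrand in slot $l$ is at most $k(\tau)-k(\tau-s)$, where
$$
k(\tau)=\tau|\sigma_A|+g(0)-g(\tau\sigma_A-\kappa\sigma_{\bar A}).
$$
The function $k$ is nondecreasing, and $k(\tau)\ge\tau|\sigma_A|$ for $\tau\le0$. By (5) and Lemma 4, $k(1)=W(\sigma_A,\kappa\sigma_{\bar A})\le16\kappa^{5/2}\sqrt{rS}$. The integral over the slot is therefore at most
$$
\kappa\int_0^1[k(\tau)-k(\tau-s)]\,d\tau
=\kappa\int_{1-s}^1k-\kappa\int_{-s}^0k
\le16\kappa^{7/2}s\sqrt{rS}+\frac{\kappa s^2|\sigma_A|}2 .
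$$
Sum over the slots, substitute in (10), and take $s=\sqrt{r/S}$. This yields
$$
\Lambda\le\rho L^L\big(1+16L\kappa^{7/2}+\kappa/2\big)\sqrt{rS},
$$
which implies (8). The last assertion of the theorem follows from the two bounds. ∎

### A.5 Theorem 6

Manurangsi (2018) proves the following under the Small Set Expansion Hypothesis. For every small $\delta>0$, given a bipartite graph with $n$ vertices per side, it is NP-hard to distinguish whether it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ or contains no $K_{\delta n,\delta n}$.

Take $\delta=\theta$ and pass to the bipartite complement. Call a pair of vertex sets on opposite sides a *hole* if no edge joins them. It is then NP-hard to distinguish:

- (a′) no hole has both sides of size at least $\theta n$;
- (b′) some hole $(A,A')$ has $|A|=|A'|\ge n/3$.

*The network.* Call the two sides *suppliers* and *receivers*. Add $n$ extra receivers adjacent to every supplier. Each of the $3n$ vertices is a region, so $S=3n$. Set $a_{ij}=1$ on all lanes.

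Each receiver owns one post and each supplier owns two. Every post serves its owner at cost zero. A supplier's first post serves adjacent receivers at cost $1-\theta$. Its second post serves all receivers at cost $1-\theta/2$. All other lanes cost $1$.

In (2), the flow from a post to its owner earns at most the cost of that post's capacity. Hence $\Lambda\le\theta M\le\theta S$. For the lower bound on $\Gamma$, give each region one unit, with suppliers using their first posts. Let $u$ be uniform on $[-1,1]$, and give suppliers demand $1-u$ and receivers demand $1+u$. This saves $\theta n/4$ relative to $M$, so $\Gamma\ge\theta S/12$.

*Reduction to balanced designs.* For a design $z$, let $Z_j$ be the capacity owned by $j$. Serving the owner saves $1$ per unit and any other lane saves at most $\theta$, so optimal recourse serves owners first. Thus
$$
Q(z;d)=\sum_j(d_j-Z_j)_+-H(z,d),
$$
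where $H$ is the largest saving from sending suppliers' surpluses to receivers' deficits within the post capacities.

Call $z$ *balanced* if every $Z_j=1$. Obtain a balanced design $\bar z$ by rescaling each region's posts, or by filling its first post if $Z_j=0$. A flow feasible for one of the two designs becomes feasible for the other after removing at most $\sum_j|Z_j-1|$ units. So the values of $H$ differ by at most $\theta\sum_j|Z_j-1|$.

The cost $Z_j/2+\mathbb E(D_j-Z_j)_+$ exceeds its minimum by $(Z_j-1)^2/4$ on $[0,2]$, and has slope $1/2$ beyond. Since $t^2/4-\theta t\ge-\theta^2$,
$$
\mathbb E_PC(z)\ge\mathbb E_PC(\bar z)-\theta^2S\qquad\text{for every }P. \tag{11}
$$

*Case (a′).* Let $y$ be the balanced design that uses only first posts. In a given state, let $V$ be the smaller of total supplier surplus and total receiver deficit. Every balanced design has $H\le\theta V$.

In a maximum flow for $y$, the unsaturated suppliers and receivers form a hole. One of its sides has fewer than $\theta n$ vertices, since an unsaturated extra receiver would force the supplier side to be empty. Each vertex accounts for at most one unit, so $H(y,d)\ge\theta(V-\theta n)$. With (11), $\Omega(y)\le\theta^2n+\theta^2S\le2\theta^2S$.

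*Case (b′).* Let $y$ be balanced, with $\alpha_k$ units at supplier $k$'s second post. For a set $R$ of $|A|$ receivers, define a coupling from $u$ uniform on $[-1,1]$. Suppliers in $A$ and receivers outside $R$ have demand $1-u$. All other regions have demand $1+u$.

When $u<0$, the suppliers in $A$ have no surplus, so their splits are irrelevant. When $u>0$, only they can send and only $R$ can receive.

- If $R=A'$, first posts cannot help. Setting $\alpha_k=1$ on $A$ saves $\frac\theta2\sum_{k\in A}\mathbb E(u-\alpha_k)_+=\frac\theta8\sum_{k\in A}(1-\alpha_k)^2$.
- If $R$ consists of extra receivers, setting $\alpha_k=0$ on $A$ saves $\frac\theta2\sum_{k\in A}\mathbb E(u-1+\alpha_k)_+=\frac\theta8\sum_{k\in A}\alpha_k^2$.

The two savings sum to at least $\theta|A|/16$, so $\Omega(y)\ge\theta S/288$. By (11), every design has regret at least $\theta S/288-\theta^2S\ge\theta S/400$.

The complete graph satisfies (a′) and the empty graph satisfies (b′), so both cases occur. ∎

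### A.6 Theorem 7

In a metric transshipment network, for $d,y\ge0$,
$$
Q(y;d,T)=\max\{\pi^\top(d-y):\ 0\le\pi\le\mathbf 1,\ |\pi_j-\pi_k|\le\ell_{jk}\}. \tag{12}
$$
Indeed, any such $\pi$ gives a feasible pair $(\pi,\pi)$ in (4). Conversely, given a feasible pair in (4), the vector $\tilde\pi_k=\max_j(\pi_j-\ell_{kj})_+$ is feasible in (12) and satisfies $\pi\le\tilde\pi\le\mu$.

The feasible set in (12) is invariant under $\pi\mapsto\mathbf 1-\pi$. So if $\pi$ is optimal at the imbalance $x$, then $\mathbf 1-\pi$ is optimal at $-\lambda x$.

Here $y^\circ=\bar d$. Fix $P\in\mathfrak C$ and a design $y=\bar d+\delta$. Choose a measurable optimizer $\pi(x,T)$ of (12) for $y^\circ$, and let $\bar\pi=\mathbb E_P\pi$. Using the same multipliers for $y$ gives
$$
\mathbb E_P[C(y^\circ)-C(y)]\le(\bar\pi-\beta\mathbf 1)^\top\delta. \tag{13}
$$

Construct a law $P'$ in two parts. With mass $1/K$, draw $(X,T)$ from $P$ and use $(-\lambda X,T)$. By (3), the unused part of each demand marginal is a nonnegative measure. Each has total mass $1-1/K$, of which $\beta-(1-\beta)/K$ lies on the positive axis. Couple these parts comonotonically, so that their signs agree, and draw $T$ independently from the travel law of $P$. Then $P'\in\mathfrak C$.

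On the first part, $\mathbf 1-\pi$ is optimal for $y^\circ$. On the second, $\mathbf 1$ is optimal when the common sign is positive and $0$ is optimal otherwise. The mean multiplier under $P'$ is
$$
\frac{\mathbf 1-\bar\pi}K+\Big(\beta-\frac{1-\beta}K\Big)\mathbf 1=\beta\mathbf 1-\frac{\bar\pi-\beta\mathbf 1}K .
$$
The argument for (13), applied to $P'$, now gives
$$
\Omega(y)\ \ge\ \mathbb E_{P'}[C(y)-C(y^\circ)]\ \ge\ \frac{(\bar\pi-\beta\mathbf 1)^\top\delta}K .
$$
Combining this with (13) yields $\mathbb E_P[C(y^\circ)-C(y)]\le K\Omega(y)$. Add $\mathbb E_PC(y)-C^*(P)\le\Omega(y)$, then take the supremum over $P$ and the infimum over $y$. The only comparator used against $y$ was $y^\circ$, so the proof also applies with a fixed fleet.

For uniform marginals, rescale so that $X_j$ is uniform on $[-(1-\beta),\beta]$. Then (3) holds with $\lambda=\beta_0/(1-\beta_0)$ and $K=1/\lambda$, where $\beta_0=\min(\beta,1-\beta)$. For bounded demand under Assumption R, the variable $-X_j/\kappa$ is supported in $[-1,1]$ with density at most $\kappa^2$. So (3) holds with $\lambda=1/\kappa$ and $K=\kappa^3$. ∎
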